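\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\title{Spectrum-sensitive Private Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private estimation of the covariance matrix $\Sigma$ of an arbitrary $d$-dimensional dataset when a few records may be ignored. The estimate must dominate the covariance of all but $k$ records, and be dominated by $(1+\alpha)\Sigma+O(\mu)I$. For constant $\alpha$, we give a polynomial-time algorithm under $\rho$-concentrated differential privacy (zCDP) with $k=\tilde O(\sqrt{rDd/\rho})$. Here $r$ is the number of eigenvalues above $\mu$, and $D$ is the effective dimension at scale $\mu$. The only assumption is a public bound on $\|\Sigma\|_2$, whose ratio to $\mu$ enters polylogarithmically. A slightly refined form of the bound is optimal under zCDP for \emph{every} spectrum, over the datasets whose eigenvalues it dominates, up to polylogarithmic factors in $k$ and a constant factor in $\mu$. For constant $\rho$, this gives rank-$r$ approximation with relative error, without an eigengap or incoherence, after $\tilde O(r\sqrt d)$ deletions in Frobenius norm and $\tilde O(d\sqrt r)$ in spectral norm. Under approximate-DP, the dependence on the public bound becomes doubly logarithmic. Our lower bound technique also closes the gap in the worst-case Frobenius error left open by Dong, Liang and Yi.
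\end{abstract}

\section{Introduction}

Let $\X\in\R^{d\times n}$ hold one individual's record $X_i$ in each column. Let $\Sigma=\frac1n\X\X^T$ be its covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For records in the unit ball, Dong, Liang and Yi~\cite{DLY} estimate $\Sigma$ under zCDP with Frobenius error $\tilde O(d^{1/4}\sqrt{\tr\,\Sigma/n}+\sqrt d/n)$. This beats the Gaussian mechanism in the high-dimensional regime $n<d^{3/2}$. They also make the error sensitive to the tail of the norms, by clipping a few records.

That error is still governed by the trace, so one dominant direction can hide all the others. Private preconditioning \cite{KLSU,BDKU} avoids this problem for Gaussian data, but it uses about $d^{3/2}$ records, which rules out the regime above. The authors of \cite{DLY} ask whether the two approaches can be combined, and leave the optimality of their bounds open. We study the combined question for arbitrary data: \emph{how many records must be given up in order to see the covariance down to a given scale?}

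For $S\subseteq[n]$, write $\Sigma_{-S}=\frac1n\sum_{i\notin S}X_iX_i^T$.

\begin{definition}
A symmetric matrix $\tS$ is a \emph{$(k,a,\mu)$-estimate} if there is a set $S$ with $|S|\le k$ such that
\[\Sigma_{-S}\preceq\tS\preceq a\Sigma+\mu I.\]
\end{definition}

The same set $S$ serves for all directions. It appears only in the guarantee and is never released. Our algorithms are private on all of $\R^{d\times n}$. For accuracy we assume only that $\Sigma\preceq I$. This holds in the unit ball, and in general after rescaling by a public bound on $\lambda_1$.

\subsection{A Spectrum-sensitive Algorithm}

Set $\lambda_j=0$ for $j>d$. At scale $\mu>0$, define
\[r(\mu)=|\{j:\lambda_j>\mu\}|,\qquad D_k(\mu)=\sum_{j\le k}\min(1,\lambda_j/\mu),\qquad D(\mu)=D_d(\mu).\]
Thus $r(\mu)\le D(\mu)\le d$. Under $\rho$-zCDP, the answer to our question turns out to be
\begin{equation}\label{eq:k}
k_\rho(\mu):=\max\left\{k\in\mathbb{Z}_{\ge0}:\ \rho k^2\le r(\mu)\,D_k(\mu)\,d\right\}\ \le\ \sqrt{r(\mu)\,D(\mu)\,d/\rho}.
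\end{equation}
For constant $\alpha$, one run of our algorithm returns an $(\tilde O(k_\rho(\mu)),1+\alpha,30\mu)$-estimate\footnote{Our $\tilde O$ hides factors polynomial in $T$ and in the logarithms of $d$ and the inverse failure probability. Running times count real arithmetic operations, eigendecompositions, and draws from continuous distributions.} for each of the scales $\mu=\frac12,\frac14,\dots,2^{-T}$ (Theorem~\ref{th:main}). It does not need to know $r(\mu)$ or $D(\mu)$. Three examples, for constant $\rho$, are the following.

\begin{center}
\begin{tabular}{lc}
\toprule
Spectrum & $k_\rho(\mu)$\\
\midrule
$r$ eigenvalues above $\mu$, the others summing to $O(r\mu)$ & $\Theta(r\sqrt d)$\\
$r$ eigenvalues above $\mu$, the others all $\Theta(\mu)$ & $\Theta(d\sqrt r)$\\
all eigenvalues above $\mu$ & $\Theta(d^{3/2})$\\
\bottomrule
\end{tabular}
\end{center}

The intuition for \eqref{eq:k} is as follows. After whitening by $\Sigma+\mu I$, all but $O(k)$ records have squared norm $O(D/k)$, of which only $O(r/k)$ lies in the top $r$ directions. Adding noise to the whitened covariance pays for the full squared norm, which leads to $k\approx D\sqrt d$. We would rather pay for the product of the two norms, which is $\sqrt{rD}/k$. The obstacle is that the top directions are unknown, and without an eigengap they are not even stable. We overcome it with an entropy-regularized convex program. The \emph{square root} of its solution has the desired sensitivity on every input.

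\paragraph{Implication to low-rank approximation.}
For constant $\rho$, we obtain rank-$r$ projections whose residual on the remaining records is comparable to the best non-private residual, up to an additive $O(r2^{-T})$. The factor is $1+O(\alpha)$ in Frobenius norm after $\tilde O(r\sqrt d)$ deletions, and $O(1)$ in spectral norm after $\tilde O(d\sqrt r)$ deletions (Corollary~\ref{co:pca}). For $r\le d/200$, both counts are optimal under zCDP up to the hidden factors.

\subsection{Lower Bounds}

Fix any spectrum, and consider the datasets whose eigenvalues it dominates. We show that, for $d$ above a constant and $n\ge k_\rho(\mu)$, any $\rho$-zCDP mechanism that returns $(k,2,\mu/200)$-estimates on these datasets has $k=\Omega(k_\rho(\mu)/\log d)$ (Theorem~\ref{th:lower}). Since \eqref{eq:k} is monotone in the eigenvalues, our algorithm nearly matches this on the whole class. The lower bound extends to approximate-DP when the spectrum has a flat tail, as in the last two rows of the table.

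The same argument shows that the worst-case Frobenius error in the unit ball is $\Theta(\min(d/n,\,d^{1/4}/\sqrt n,\,1))$ for constant $\rho$ (Theorem~\ref{th:frob}). This settles the range $\sqrt n<d<n^2$ left open in \cite{DLY}.

\subsection{Removing the Dependence on the Range}

Reaching scale $\mu$ takes $\log(1/\mu)$ rounds. Under $(\varepsilon,\delta)$-DP and for one given $\mu$, we achieve $k_{\varepsilon^2}(\mu)$ up to factors that depend on $\mu$ only through $\log\log(1/\mu)$ (Theorem~\ref{th:approx}). The additive error may then be exponentially small, and the public bound exponentially loose.

Our bounds on $k$ carry a factor $\alpha^{-5}$, which we do not claim is optimal. We also do not determine the optimal $k$ for every spectrum under approximate-DP.

\section{Related Work}

Additive error bounds for covariance estimation in the unit ball appear in \cite{DTTZ,ADK,DLY}, and for pure-DP more recently in \cite{DN2,Settling}. Measuring accuracy by a number of deleted records follows the work on means and monotone scalar functions \cite{HLY,FDY}. Kaplan et al.~\cite{KMMST} use this measure for the linear span, with $\tilde O(d^2)$ deletions.

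Multiplicative estimates are known for Gaussian data \cite{KLSU,BDKU} and for datasets with small leverage scores \cite{BHS}. The closest guarantee to ours is that of Mahpud and Sheffet~\cite{MS}. They bound their estimate from below by the covariance without a set of tail points, and from above by the full covariance. They assume that a random subsample of size $m$ approximates $\Sigma$ spectrally, so $m\ge d$, and they need $n=\tilde\Omega(m\sqrt d)$. Our outer whitening loop is the one used in \cite{KLSU,BDKU}. The estimator inside the loop is different.

For PCA, bounds better than those of the Gaussian mechanism are known under distributional models \cite{CXZ,DS}, under a large multiplicative eigengap \cite{SS,Tsf}, and in terms of an eigengap and coherence \cite{DN1}. The last of these also exploits that each record has a small component in the top eigenspace. Our guarantee needs none of these conditions, at the price of ignoring some records.

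Bounding sensitivity through strong convexity is classical \cite{CMS}, and entropy regularizers have been used to make convex relaxations private \cite{KMV,CSS}. Our lower bounds are fingerprinting arguments \cite{BUV,KLSU}. Planting one group of records per direction is an idea from the PCA lower bound of \cite{DTTZ}.

\section{Preliminaries}

Throughout, $x_i=X_i/\sqrt n$, so that $\Sigma=\sum_ix_ix_i^T$. We take $\rho,\varepsilon,\alpha\in(0,1]$ and $\beta,\delta\in(0,1/2]$. The letters $C$ and $d_0$ denote sufficiently large absolute constants. For an orthogonal projector $P$, we write $P^\perp=I-P$.

\begin{fact}\label{fa:k}
$k_\rho(\mu)$ is non-increasing in $\mu$. Moreover, $k_\rho(\mu)\ge\lfloor r(\mu)\sqrt{d/\rho}\rfloor$, and $k_{\rho/F}(\mu)\le2Fk_\rho(\mu)$ for all $F\ge1$.
\end{fact}
\begin{proof}
Monotonicity is clear, as is the case $r=r(\mu)=0$. Let $r\ge1$. The second claim holds because $D_k\ge r$ for $k\ge r$. For the third, let $k=k_\rho+1\le2k_\rho$ and $s=k_{\rho/F}$, and assume $s\ge k$. Since $D_k/k$ is non-increasing in $k$, we have $\rho s^2/F\le rD_sd\le(s/k)rD_kd<\rho sk$.
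\end{proof}

\subsection{Differential Privacy}

Two datasets are neighbors if they differ in one column. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\X)\in E]\le e^\varepsilon\Pr[\mathcal M(\X')\in E]+\delta$ for all neighbors and all events $E$. It is $\rho$-zCDP if, for all neighbors and all $t>1$, the R\'enyi divergence of order $t$ between the two outputs is at most $\rho t$.

Let $\mathrm{SGW}(d)$ be the law of a symmetric matrix with independent $\mathcal N(0,1)$ entries on and above the diagonal.

\begin{lemma}[\cite{BS}]\label{lm:dp}
(a) If a symmetric matrix has Frobenius sensitivity $\Delta$, adding $\sigma W$ with $W\sim\mathrm{SGW}(d)$ satisfies $\frac{\Delta^2}{2\sigma^2}$-zCDP.
(b) The parameters $\rho$ add up under adaptive composition.
(c) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
(d) Under $\rho$-zCDP, the outputs on datasets that differ in $m$ columns have KL divergence at most $m^2\rho$.
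\end{lemma}

\subsection{Concentration Inequalities}

\begin{lemma}[\cite{DavS,LM,Tropp,KL}]\label{lm:conc}\leavevmode
\begin{enumerate}
\item[(a)] For $W\sim\mathrm{SGW}(d)$, we have $\|W\|_2\le\upsilon(d,\beta):=C\sqrt{d+\log(1/\beta)}$ with probability at least $1-\beta$.
\item[(b)] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are all within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
\item[(c)] $\Pr[\chi^2_m>m+2\sqrt{mh}+2h]\le e^{-h}$.
\item[(d)] Let $Y$ be a sum of independent PSD $d\times d$ matrices of norm at most $\gamma$, with $\E Y\succeq pI$. Then $Y\succeq\frac p2I$, except with probability $de^{-p/(8\gamma)}$.
\item[(e)] Let $J\preceq I$, $h\ge1$ and $m\ge C(\tr J+h)$. The sample covariance of $m$ draws from $\mathcal N(0,J)$ is within $1/2$ of $J$ in spectral norm, except with probability $e^{-h}$.
\end{enumerate}
\end{lemma}

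\section{Spectrum-sensitive Algorithm}

\subsection{A Stable Square Root}

Fix $\theta\in(0,1/16]$ and $\eta>0$, and let $\kappa=\theta/(2\log(d/\theta))$. For any $y_1,\dots,y_n\in\R^d$, define on $\mathcal K=\{M:0\preceq M\preceq I/\theta\}$ the function
\begin{equation}\label{eq:obj}
\Phi(M)=\sum_{i:y_i\ne0}\min\left(y_i^TMy_i,\ \frac{\eta^2}{\|y_i\|^2}\right)-\theta\,\tr M-\frac12\tr M^2-\kappa\,\tr(M\log M-M).
\end{equation}
It is continuous and strictly concave. In this subsection, $M$ denotes its maximizer and $B=M^{1/2}$. Note that the $i$th term reaches its cap exactly when $\|By_i\|\,\|y_i\|\ge\eta$.

\begin{lemma}\label{lm:growth}
For every $M'\in\mathcal K$, we have $\Phi(M)-\Phi(M')\ge\kappa\|M^{1/2}-M'^{1/2}\|_F^2$.
\end{lemma}
\begin{proof}
Write $\Phi=g-\kappa H$, where $H(M)=\tr(M\log M-M)$, and $g$ is concave and Lipschitz on $\mathcal K$. We have $M\succ0$. Otherwise, adding $s$ times the projector onto $\ker M$ would increase $\Phi$ by at least $\kappa s\log(1/s)-O(s)$, which is positive for small $s$.

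Let $\Delta=M'-M$. For $s\in(0,1]$, the optimality of $M$ and the concavity of $g$ give
\[s\big(g(M')-g(M)\big)\le\kappa\big(H(M+s\Delta)-H(M)\big).\]
Letting $s\to0$ yields $g(M')-g(M)\le\kappa\,\tr(\Delta\log M)$. Let $(m_b,p_b)$ and $(m'_a,p'_a)$ be the eigenpairs of $M$ and $M'$. Then
\begin{align*}
\frac{\Phi(M)-\Phi(M')}{\kappa}&\ge H(M')-H(M)-\tr(\Delta\log M)\\
&=\sum_{a,b}\langle p'_a,p_b\rangle^2\left(m'_a\log\frac{m'_a}{m_b}-m'_a+m_b\right)\\
&\ge\sum_{a,b}\langle p'_a,p_b\rangle^2\left(\sqrt{m'_a}-\sqrt{m_b}\right)^2=\|M^{1/2}-M'^{1/2}\|_F^2.
\end{align*}
The second inequality uses $\log(x/y)\ge2(1-\sqrt{y/x})$.
\end{proof}

\begin{lemma}\label{lm:sens}
Replacing one $y_i$ by an arbitrary vector changes $B$ by at most $2\eta/\kappa$ in Frobenius norm.
\end{lemma}
\begin{proof}
The term of a vector $y\neq 0$ equals $\min(\|By\|,\eta/\|y\|)^2$. This is $(2\eta/\|y\|)$-Lipschitz in $\|By\|$, hence $2\eta$-Lipschitz in $B$. Let $\Phi',M',B'$ refer to the new input. Applying Lemma~\ref{lm:growth} to both inputs gives
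\[2\kappa\|B-B'\|_F^2\le(\Phi-\Phi')(M)-(\Phi-\Phi')(M')\le4\eta\|B-B'\|_F,\]
because $\Phi-\Phi'$ is the difference of two such terms.
\end{proof}

Next we show that $M$ is close to a reweighted covariance, and that it is tiny in the directions where this covariance is small. Below, $\min(A,1/\theta)$ acts on the eigenvalues of $A$.

\begin{lemma}\label{lm:kkt}
There are weights $w_i\in[0,1]$, with $w_i=1$ whenever $\|By_i\|\,\|y_i\|<\eta$, such that $A=\sum_iw_iy_iy_i^T$ satisfies the following.
\begin{enumerate}
\item[(a)] $M\preceq A+\theta I$.
\item[(b)] $\min(A,1/\theta)\preceq(1+\theta)M+\theta I$.
\item[(c)] If at most $r$ eigenvalues of $A$ exceed $\theta/2$, then $\tr M\le r/\theta+\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The supergradients at $M$ of the first sum in \eqref{eq:obj} are matrices $A$ of the stated form. By the first-order optimality condition, for one such $A$, the matrix $M$ remains the maximizer when that sum is replaced by $\tr(AM)$. By von Neumann's trace inequality, the unique maximizer of this new objective is obtained from $A$ by replacing each eigenvalue $a$ with the maximizer $m\in(0,1/\theta]$ of $am-\theta m-m^2/2-\kappa(m\log m-m)$. Hence
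\[a\ge\theta+m+\kappa\log m,\qquad\text{with equality unless }m=1/\theta.\]
If $m\ge(\theta/d)^2$, then $\kappa\log m\ge-\theta$ and so $m\le a$. Otherwise $m\le\theta$. This proves (a). Part (b) is clear if $m=1/\theta$, and otherwise it follows from $\kappa\log m\le\theta m$. Finally, $a\le\theta/2$ forces $\kappa\log m\le-\theta/2$, that is, $m\le\theta/d$. This proves (c).
\end{proof}

\subsection{Refining an Estimate}

Algorithm~\ref{alg:refine} whitens the data with a previous estimate and releases $B$ through the Gaussian mechanism. Each term of the first sum in \eqref{eq:obj} is at most $\eta/\sqrt\theta$. So $\Phi$ has a polynomially bounded range on every input, and line 3 takes polynomial time by the ellipsoid method.

\begin{algorithm}[ht]
\caption{$\mathrm{Refine}$}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE data $\X$; public matrix $\tS_{\rm old}\succeq0$; scale $\mu$; parameters $\alpha,\rho,\beta$.
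\STATE $\theta\gets\alpha/16$, \ $\kappa\gets\theta/(2\log(d/\theta))$, \ $\sigma\gets\theta/(2\upsilon(d,\beta))$, \ $\eta\gets\kappa\sigma\sqrt\rho/3$
\STATE $N\gets\tS_{\rm old}+(2\mu/\theta)I$, and $y_i\gets N^{-1/2}x_i$ for all $i$
\STATE $\widehat M\gets$ a point of $\mathcal K$ with $\Phi(\widehat M)\ge\max\Phi-\eta^2/\kappa$
\STATE $\tB\gets\widehat M^{1/2}+\sigma W$, where $W\sim\mathrm{SGW}(d)$
\RETURN $\tS=(1+\theta)^3N^{1/2}(\tB^2+2\theta I)N^{1/2}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:refine}
$\mathrm{Refine}$ satisfies $\rho$-zCDP. Suppose that $\Sigma_{-S}\preceq\tS_{\rm old}$. Then, with probability at least $1-\beta$, there is a set $S'$ with $|S'|\le k_{\rho/F}(\mu)$ such that
\begin{equation}\label{eq:step}
\Sigma_{-(S\cup S')}\preceq\tS\preceq(1+\theta)^4\left(\Sigma+4\theta\tS_{\rm old}+8\mu I\right).
\end{equation}
Here $F=18/(\theta\kappa^2\sigma^2d)=O(\alpha^{-5}\log^2(2d/\alpha)\log(1/\beta))$.
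\end{lemma}
\begin{proof}
\emph{Privacy.} Lemma~\ref{lm:growth} gives $\|\widehat M^{1/2}-B\|_F\le\eta/\kappa$. By Lemma~\ref{lm:sens}, $\widehat M^{1/2}$ therefore has sensitivity at most $4\eta/\kappa\le\sigma\sqrt{2\rho}$, and Lemma~\ref{lm:dp}(a) applies.

With probability at least $1-\beta$, we have $\|\tB-B\|_2\le\theta/2+\eta/\kappa\le\theta$. Assume this from now on. The inequality
\begin{equation}\label{eq:young}
\|a+b\|^2\le(1+\theta)\left(\|a\|^2+\|b\|^2/\theta\right)
\end{equation}
then gives
\begin{equation}\label{eq:square}
M\preceq(1+\theta)(\tB^2+\theta I)\qquad\text{and}\qquad\tB^2\preceq(1+\theta)(M+\theta I).
\end{equation}

\emph{Upper bound.} Let $A$ be as in Lemma~\ref{lm:kkt}. By part (a) and \eqref{eq:square}, $\tB^2+2\theta I\preceq(1+\theta)(A+4\theta I)$. Since $N^{1/2}AN^{1/2}\preceq\Sigma$, we get $\tS\preceq(1+\theta)^4(\Sigma+4\theta N)$, as claimed.

\emph{Lower bound.} Let $r=r(\mu)$. If $r=0$, then $\Sigma\preceq\mu I\preceq2\theta N\preceq\tS$, and we take $S'=\emptyset$. Otherwise, let
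\[S'=\{i\notin S:\|By_i\|\,\|y_i\|\ge\eta\},\qquad G_0=\sum_{i\notin S}y_iy_i^T,\qquad G=\sum_{i\notin S\cup S'}y_iy_i^T.\]
Then $G\preceq G_0\preceq I$ and $G\preceq A$. Let $P$ project onto the eigenvectors of $A$ with eigenvalue at most $1/\theta$. By \eqref{eq:young},
\[G\preceq(1+\theta)\left(PGP+P^\perp GP^\perp/\theta\right)\preceq(1+\theta)\left(PAP+P^\perp/\theta\right)=(1+\theta)\min(A,1/\theta).\]
Lemma~\ref{lm:kkt}(b) and \eqref{eq:square} now give $G\preceq(1+\theta)^3(\tB^2+2\theta I)$. This is the left inequality of \eqref{eq:step}.

\emph{Size of $S'$.} Both $A$ and $G_0$ are dominated by $N^{-1/2}\Sigma N^{-1/2}$. The $j$th eigenvalue of that matrix is at most $\theta\lambda_j/(2\mu)$, because $N\succeq(2\mu/\theta)I$. So at most $r$ eigenvalues of $A$ exceed $\theta/2$, and Lemma~\ref{lm:kkt}(c) yields
\[\sum_{i\in S'}\|By_i\|^2\le\tr(MG_0)\le\tr M\le2r/\theta.\]
Also, the $j$th eigenvalue of $G_0$ is at most $\min(1,\lambda_j/\mu)$. Let $s=|S'|$. The matrix $\sum_{i\in S'}y_iy_i^T$ is dominated by $G_0$ and has rank at most $s$, so $\sum_{i\in S'}\|y_i\|^2\le D_s(\mu)$. By Cauchy--Schwarz,
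\[s^2\eta^2\le\Big(\sum_{i\in S'}\|By_i\|\,\|y_i\|\Big)^2\le\frac{2r}{\theta}D_s(\mu).\]
This says that $(\rho/F)s^2\le rD_s(\mu)d$, and so $s\le k_{\rho/F}(\mu)$.
\end{proof}

Our main algorithm repeats this step while halving the scale.

\begin{algorithm}[ht]
\caption{$\mathrm{SpectrumCov}$}
\begin{algorithmic}[1]
\REQUIRE data $\X$; number of scales $T$; parameters $\alpha,\rho,\beta$.
\STATE $\tS_0\gets I$
\STATE \textbf{for} $t=1,\dots,T$: \ $\tS_t\gets\mathrm{Refine}(\X,\tS_{t-1},2^{-t},\alpha,\rho/T,\beta/T)$
\RETURN $\tS_0,\dots,\tS_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
$\mathrm{SpectrumCov}$ satisfies $\rho$-zCDP and runs in polynomial time. For any $\X$ with $\Sigma\preceq I$, the following holds with probability at least $1-\beta$. For every $t\le T$ and $\mu_t=2^{-t}$, the matrix $\tS_t$ is a $(k,1+\alpha,30\mu_t)$-estimate with
\[k=O\!\left(\alpha^{-5}T^2\log^2(2d/\alpha)\log(T/\beta)\right)\cdot k_\rho(\mu_t).\]
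\end{theorem}
\begin{proof}
Privacy follows by composition. For accuracy, we apply Lemma~\ref{lm:refine} inductively, starting from $S=\emptyset$. By Fact~\ref{fa:k}, the number of records deleted in the first $t$ rounds is at most $Tk_{\rho/(TF)}(\mu_t)\le2T^2Fk_\rho(\mu_t)$.

The upper bound is clear for $t=0$. If it holds for $t-1$, then \eqref{eq:step} and $1+\alpha\le2$ give
\[\tS_t\preceq(1+\theta)^4(1+8\theta)\Sigma+(1+\theta)^4(240\theta+8)\mu_tI.\]
For $\theta\le1/16$, the first coefficient is at most $1+15\theta\le1+\alpha$. The second is at most $1.28\cdot23<30$.
\end{proof}

\subsection{Low-rank Approximation}

Let $\tau_r=\sum_{j>r}\lambda_j$. Over rank-$r$ projectors $P$, the smallest possible values of $\|P^\perp\Sigma P^\perp\|_2$ and $\tr(P^\perp\Sigma)$ are $\lambda_{r+1}$ and $\tau_r$, respectively.

\begin{corollary}\label{co:pca}
Let $\alpha$ and $\rho$ be constants, and let $1\le r\le d$. For each guarantee below, a polynomial-time $\rho$-zCDP algorithm outputs a rank-$r$ projector $P$ that meets it with probability at least $1-\beta$, whenever $\Sigma\preceq I$.
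\begin{enumerate}
\item[(a)] $\|P^\perp\Sigma_{-S}P^\perp\|_2\le62\lambda_{r+1}+30\cdot2^{-T}$ for some $S$ of size $\tilde O(d\sqrt r)$.
\item[(b)] $\tr(P^\perp\Sigma_{-S})\le(1+61\alpha)\tau_r+30r2^{-T}$ for some $S$ of size $\tilde O(r\sqrt d)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By eigenvalue interlacing, adding a record raises each of $r(\mu)$ and $D(\mu)$ by an amount in $[0,1]$, so both have sensitivity $1$. With half of the budget, the Gaussian mechanism estimates them at all scales $\mu_t$ to within some $\zeta=\tilde O(1)$. We run $\mathrm{SpectrumCov}$ with the other half, choose $t$ as below, and let $P$ project onto the top $r$ eigenvectors of $\tS_t$.

For (a), take the largest $t$ whose estimate of $r(\mu_t)$ is at most $r+\zeta$. Then $r(\mu_t)\le r+2\zeta$, which bounds $|S|$. If $t<T$, then $r(\mu_{t+1})>r$, so $\mu_t<2\lambda_{r+1}$. It remains to note that
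\[\|P^\perp\Sigma_{-S}P^\perp\|_2\le\|P^\perp\tS_tP^\perp\|_2\le2\lambda_{r+1}+30\mu_t.\]

For (b), take the largest $t$ whose estimate of $D(\mu_t)$ is at most $r+r/\alpha+\zeta$. If there is none, take $t=0$, where no record is deleted. Otherwise $r(\mu_t)\le D(\mu_t)=\tilde O(r)$, which bounds $|S|$. If $t<T$, then $r+r/\alpha<D(\mu_{t+1})\le r+\tau_r/\mu_{t+1}$, so $\mu_t<2\alpha\tau_r/r$.

Let $P_*$ be the optimal projector for $\Sigma$, and let $Q$ project onto the sum of the ranges of $P$ and $P_*$. Then $Q-P$ and $Q-P_*$ are projectors of rank at most $r$, and
\[\tr((Q-P)\Sigma_{-S})\le\tr((Q-P)\tS_t)\le\tr((Q-P_*)\tS_t)\le(1+\alpha)\tr((Q-P_*)\Sigma)+30r\mu_t.\]
Adding $\tr(Q^\perp\Sigma_{-S})\le\tr(Q^\perp\Sigma)$ gives the claim.
\end{proof}

\section{Lower Bounds}

In this section $d\ge d_0$. We treat two privacy notions together: $\rho$-zCDP, for which we put $\varepsilon=\sqrt\rho$, and $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt d$. A mechanism that satisfies either is called \emph{private}.

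\subsection{The Hard Instances}

Fix positive integers $r\le d/200$, $g$ and $m$ with $rgm\le n$. Under approximate-DP we always take $m=1$. Draw independent vectors $u_j\sim\mathcal N(0,\sigma_u^2I)$ and $z_{jl}\sim\mathcal N(0,\sigma_z^2I)$, for $j\le r$ and $l\le g$. Let $U$ and $Z$ be the matrices with these columns. The vectors $x_i$ consist of $m$ copies of each $v_{jl}=u_j+z_{jl}$, padded with zeros. The $gm$ records built from $u_j$ form \emph{group} $j$. By Lemma~\ref{lm:conc}(b), with probability at least $0.99$,
\begin{equation}\label{eq:good}
\text{all singular values of $U$ lie in }\left[\tfrac34\sigma_u\sqrt d,\ \tfrac54\sigma_u\sqrt d\right],\qquad\|Z\|_2\le3\sigma_z\sqrt{\max(d,rg)}.
\end{equation}

\begin{lemma}\label{lm:finger}
Suppose that $\varepsilon gm\sigma_u/\sigma_z\le\sqrt d/800$. If a private mechanism outputs a rank-$r$ projector $P$, then $\Pr\left[\|PU\|_F^2\ge rd\sigma_u^2/8\right]\le0.08$.
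\end{lemma}
\begin{proof}
Given the vectors $v_{jl}$, the output $P$ is independent of $U$. With these vectors fixed, the negative log-density of $U$ has gradient $u_j/\sigma_u^2-\sum_lz_{jl}/\sigma_z^2$ in $u_j$. Integration by parts therefore gives
\begin{equation}\label{eq:stein}
\frac{\E\|Pu_j\|^2}{\sigma_u^2}-\sum_{l\le g}\frac{\E\langle Pu_j,z_{jl}\rangle}{\sigma_z^2}=\E\,\tr P=r.
\end{equation}
Fix $j$ and $l$. Condition on $U$ and on all columns of $Z$ other than $z=z_{jl}$. Let $P'$ be the output when the $m$ copies of $v_{jl}$ are replaced by zeros. Then $P'$ is independent of $z$. Given $P'$, the variable $\langle P'u_j,z\rangle$ is a centered Gaussian with standard deviation at most $s=\sigma_z\|u_j\|$.

Under zCDP, the KL divergence of $(z,P)$ from $(z,P')$ is at most $m^2\varepsilon^2$, by Lemma~\ref{lm:dp}(d). The Donsker--Varadhan inequality gives $t\,\E\langle Pu_j,z\rangle\le m^2\varepsilon^2+t^2s^2/2$ for all $t>0$. Hence $\E\langle Pu_j,z\rangle\le\sqrt2\,\varepsilon ms$.

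Under approximate-DP, fix $z$ and apply the definition of privacy to the positive and negative parts of $\langle Pu_j,z\rangle$. Both are at most $\|u_j\|\,\|z\|$. Averaging over $z$ gives
\[\E\langle Pu_j,z\rangle\le(e^\varepsilon-1)\,\E|\langle P'u_j,z\rangle|+2\delta\|u_j\|\,\E\|z\|\le4\varepsilon s.\]

In both cases, \eqref{eq:stein} and $\E\|u_j\|\le\sigma_u\sqrt d$ yield
\[\E\|Pu_j\|^2\le\sigma_u^2\left(r+4\varepsilon gm\sqrt d\,\sigma_u/\sigma_z\right)\le d\sigma_u^2/100.\]
We sum over $j$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lm:proj}
Let $\mu>0$, $p\in(0,1]$ and $c_0=10^{-9}$, and suppose that $\varepsilon^2gm^2\max(1,rg/d)\le c_0pd$. Consider the datasets with rank at most $rg$, $\lambda_1\le\mu$ and $\lambda_{r+1}\le p\mu/200$. No private mechanism outputs, with probability $2/3$ on each of them, a rank-$r$ projector $P$ such that $\|P^\perp\Sigma_{-S}P^\perp\|_2\le3\mu/200$ for some $S$ with $|S|\le rgm/4$.
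\end{lemma}
\begin{proof}
Take $\sigma_u^2=\mu/(4gmd)$ and $\sigma_z^2=p\mu/(1800m\max(d,rg))$. Then
\[(\varepsilon gm\sigma_u/\sigma_z)^2=450\,\varepsilon^2gm^2\max(1,rg/d)/p\le d/800^2,\]
so Lemma~\ref{lm:finger} applies. Assume \eqref{eq:good}. The matrix $[x_1\cdots x_n]$ is the sum of a signal part, of rank $r$ and norm at most $\frac58\sqrt\mu$, and a noise part, of norm at most $\sqrt{p\mu/200}$. So the dataset lies in the stated class.

Suppose that the mechanism succeeds. At least $r/2$ groups keep at least half of their records. Let group $j$ be one of them, with $h\ge gm/2$ records left. Multiplying $P^\perp[x_1\cdots x_n]$ by the normalized indicator vector of those records gives
\[\sqrt h\,\|P^\perp u_j\|\le\sqrt{3\mu/200}+\sqrt{\mu/200}.\]
Hence $\|P^\perp u_j\|^2\le0.3\,d\sigma_u^2$. Since $\|u_j\|^2\ge\frac9{16}d\sigma_u^2$, we get $\|Pu_j\|^2\ge d\sigma_u^2/4$. Thus $\|PU\|_F^2\ge rd\sigma_u^2/8$ with probability at least $0.66$, which contradicts Lemma~\ref{lm:finger}.
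\end{proof}

\subsection{Optimality for Every Spectrum}

\begin{theorem}\label{th:lower}
Let $d\ge d_0$. Fix any $\lambda^*_1\ge\dots\ge\lambda^*_d\ge0$ and $0<\mu<\lambda_1^*$. Define $r=r(\mu)$, $D_k=D_k(\mu)$ and $k_\rho(\mu)$ from this spectrum, and put $p_j=\min(1,\lambda_j^*/\mu)$. Suppose that $\mathcal M$ returns a $(k,2,\mu/200)$-estimate with probability $2/3$ on every dataset that has $\lambda_j\le\lambda_j^*$ for all $j$.
\begin{enumerate}
\item[(a)] If $\mathcal M$ is $\rho$-zCDP and $n\ge k_\rho(\mu)$, then $k=\Omega(k_\rho(\mu)/\log d)$.
\item[(b)] If $\mathcal M$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt d$, then $k=\Omega(K)$ for every integer $K\in[Cr,n]$ such that $\varepsilon^2K^2\le r\cdot tp_t\cdot d$, where $t=\min(K,d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lm:proj} with rank $r'=\min(r,\lfloor d/200\rfloor)\ge r/400$ and $p=p_t$, for an index $t\ge\min(r'g,d)$. The datasets in that lemma then satisfy $\lambda_j\le\lambda^*_j$ for all $j$. On them, the projector $P$ onto the top $r'$ eigenvectors of a $(k,2,\mu/200)$-estimate has
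\[\|P^\perp\Sigma_{-S}P^\perp\|_2\le2\lambda_{r'+1}+\mu/200\le3\mu/200.\]
So $k>r'gm/4$ for all admissible $g$ and $m$, and it remains to choose them.

(a) Let $K=k_\rho(\mu)\ge\lfloor r\sqrt d\rfloor$ and $H=1+\log d$. Let $t$ maximize $jp_j$ over $j\le\min(K,d)$. Then $t\ge r$, because $p_r=1$. Also $D_K\le Htp$. With $Q=c_0pd/\rho$, the definition of $K$ gives
\begin{equation}\label{eq:Q}
rtQ\ge c_0K^2/H,\qquad\text{and hence}\qquad rQ\ge c_0K/H,
\end{equation}
where we used $t\le K$. In particular $Q\ge1$, as $d\ge d_0$. Put
\[g=\min(\lfloor t/r'\rfloor,\lfloor Q\rfloor),\qquad m=\lfloor\sqrt{Q/g}\rfloor,\qquad s=r'gm.\]
Then $r'g\le t\le d$ and $\rho gm^2\le c_0pd$, as required. Moreover $\rho s^2\le r\,(r'gp)\,d\le rD_sd$, so $s\le K\le n$. Finally, by \eqref{eq:Q},
\[s\ge\tfrac12r'\sqrt{Qg}\ge\tfrac13\min\left(\sqrt{r'tQ},\ r'Q\right)=\Omega(K/H).\]

(b) Take $m=1$ and $g=\lfloor c_0K/(400r')\rfloor\ge1$. Then $r'g\le K\le n$, and
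\[\varepsilon^2g\max(1,r'g/d)\le\varepsilon^2\,\frac{c_0K}{r}\cdot\frac Kt\le c_0pd.\]
Since $r'g=\Omega(K)$, the claim follows.
\end{proof}

\paragraph{Remark.}
If $\lambda_d^*\ge\mu/2$ and $n$ is large enough, part (b) applies with $K=\lfloor d\sqrt r/(2\varepsilon)\rfloor$.

Lemma~\ref{lm:proj} with $\mu=1$ also shows that both counts in Corollary~\ref{co:pca} are near-optimal, when $r\le d/200$, $T\ge C\log d$, and $n$ is large enough. For Corollary~\ref{co:pca}(a), take $p=1/30$ and choose $g,m$ as above with $t=d$. This gives $\Omega(d\sqrt r)$. For Corollary~\ref{co:pca}(b), take $p=g=1$ and $m=\lfloor\sqrt{c_0d/\rho}\rfloor$, so that $\tau_r=0$. This gives $\Omega(r\sqrt d)$.

\subsection{The Worst-case Frobenius Error}

\begin{theorem}\label{th:frob}
Let $d\ge d_0$, $\varepsilon\ge2^{-d}$ and $d_0/n\le\tau\le1$. Every private mechanism has, on some dataset in the unit ball with $\tr\,\Sigma\le\tau$ and with probability at least $1/3$,
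\[\|\tS-\Sigma\|_F=\Omega\left(\min\left(\frac d{\varepsilon n},\ \frac{d^{1/4}\sqrt\tau}{\sqrt{\varepsilon n}},\ \tau\right)\right).\]
\end{theorem}
\begin{proof}
We may assume that $\tS$ is symmetric. We extend the mechanism to all inputs by clipping each record to the unit ball. Take $m=1$, $\sigma_u^2=\sigma_z^2=1/(8dn)$, and
\[g=\left\lfloor\min\left(\sqrt d/(800\varepsilon),\ n\tau\right)\right\rfloor,\qquad r=\left\lfloor\min\left(d/10^4,\ n\tau/g\right)\right\rfloor.\]
Then $g\ge10^4$ and $r\ge1$. Each nonzero record has $\|X_i\|^2\sim\chi_d^2/(4d)$, which exceeds $1$ with probability at most $e^{-0.8d}$ by the Chernoff bound. There are $rg\le d^{3/2}2^d$ such records. So, with probability at least $0.98$, the event \eqref{eq:good} holds, all records lie in the unit ball, and $\tr\,\Sigma\le rg/n\le\tau$.

Assume this, and put $s^2=rgd\sigma_u^2=rg/(8n)$. By \eqref{eq:good}, $\sqrt g\,\|U\|_F\ge0.75s$ and $\sqrt r\,\|Z\|_2\le0.03s$. Hence every rank-$r$ projector $Q$ satisfies
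\[\left|\sqrt{\tr(Q\Sigma)}-\sqrt g\,\|QU\|_F\right|\le0.03s.\]
Suppose that $\|\tS-\Sigma\|_F\le s^2/(200\sqrt r)$. Let $P$ project onto the top $r$ eigenvectors of $\tS$, and let $P_U$ project onto the range of $U$. Since $\|P-P_U\|_F\le2\sqrt r$, we have $\tr(P\Sigma)\ge\tr(P_U\Sigma)-s^2/100$. Therefore $\sqrt g\,\|PU\|_F\ge(0.75-0.06-0.1)s>s/2$.

By Lemma~\ref{lm:finger}, this has probability at most $0.08$. So, with probability at least $0.9$, the dataset is admissible and the error exceeds $s^2/(200\sqrt r)=g\sqrt r/(1600n)$. This has the claimed order.
\end{proof}

Under zCDP, the minimum in Theorem~\ref{th:frob} is attained up to a constant factor by the best of the Gaussian mechanism, the algorithm $\mathrm{SeparateCov}$ of \cite{DLY}, and the zero matrix. Indeed, the extra term $\sqrt d/(\varepsilon n)$ in the error of $\mathrm{SeparateCov}$ dominates only when it exceeds $\tau$.

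\section{Extension to approximate-DP}

We now replace the initial estimate $\tS_0=I$ by one that is already accurate up to polynomial factors. Following \cite{BBDS,AKTVZ,BHS}, we release Gaussian vectors whose covariance is formed from the data. This is private if every record has a small leverage score. We enforce that condition on arbitrary inputs by lowering the weights of records against random thresholds.

Fix a ridge $\omega>0$. For a vector $w$ of nonnegative weights, let
\[A(w)=\omega I+\sum_iw_ix_ix_i^T,\qquad\ell_i(w)=w_ix_i^TA(w)^{-1}x_i.\]
We use two monotonicity properties. Each $\ell_i(w)$ is non-increasing in $w_j$ for $j\ne i$. The sum $\sum_i\ell_i(w)=d-\omega\,\tr A(w)^{-1}$ is non-decreasing in $w$. The loop in Algorithm~\ref{alg:peel} is thus a cost-sharing mechanism in the style of Moulin and Shenker~\cite{MoS}, with the leverage scores as cost shares.

\begin{algorithm}[ht]
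\caption{$\mathrm{CoarseCov}$}\label{alg:peel}
\begin{algorithmic}[1]
\REQUIRE data $\X$; ridge $\omega$; parameters $\varepsilon,\delta,\beta$.
\STATE $h\gets\lceil C\log(d\log(2+1/\omega)/(\varepsilon\delta\beta))\rceil$, \ $m\gets\lceil C(d+h)\rceil$, \ $L\gets4h\sqrt{mh}$
\STATE $\Gamma\gets7+\log_2h$, \ $q\gets\varepsilon/(3\Gamma)$, \ $\gamma\gets q/(2eL)$, \ $b\gets\max(0,\lceil\log_2(1/(\omega\gamma))\rceil)$
\STATE for each $i$ and each level $v\in\{1,\frac12,\dots,2^{-b},0\}$, draw an independent exponential threshold $\xi_{i,v}$ with mean $1/L$
\STATE sample each record independently with probability $q$; set $w_i\gets1$ if it is sampled, and $w_i\gets0$ otherwise
\STATE \textbf{while} some $i$ has $\ell_i(w)>\xi_{i,w_i}$: lower $w_i$ to the next level
\STATE draw $z_1,\dots,z_m\sim\mathcal N(0,A(w))$ independently
\RETURN $\tS=\frac{4e}{qm}\sum_jz_jz_j^T$
\end{algorithmic}
\end{algorithm}

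\subsection{Privacy}

Fix the sampled set, and consider vectors of levels supported on it. Call $w$ \emph{feasible} if $\ell_i(w)\le\xi_{i,w_i}$ for all $i$. Call $w$ \emph{blocked} if every $w'\ge w$ with $w'\ne w$ has an index $i$ such that $w_i'>w_i$ and $\ell_i(w')>\xi_{i,w'_i}$. Let $\hat w$ be the result of line 5.

\begin{lemma}\label{lm:law}
The vector $\hat w$ is feasible and dominates every feasible vector. Moreover, for every $w$,
\[\Pr[\hat w=w]=\exp\Big(-L\sum_i\ell_i(w)\Big)\cdot\Pr[w\text{ is blocked}].\]
\end{lemma}
\begin{proof}
The loop ends at a feasible vector after at most $n(b+1)$ steps. Let $u$ be feasible, and suppose that the current vector satisfies $w\ge u$. If $w_i=u_i$, then $\ell_i(w)\le\ell_i(u)\le\xi_{i,w_i}$, so $w_i$ is not lowered. Hence $\hat w\ge u$.

The same inequality shows that, if $w$ is feasible, then a vector $w'\ge w$ can violate feasibility only at indices with $w'_i>w_i$. So $\hat w=w$ if and only if $w$ is feasible and blocked. The first event depends on the thresholds $\xi_{i,w_i}$, and the second only on thresholds at higher levels. The two events are therefore independent.
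\end{proof}

\begin{lemma}\label{lm:peelpriv}
$\mathrm{CoarseCov}$ satisfies $(\varepsilon,\delta)$-DP.
\end{lemma}
\begin{proof}
Let $i$ be the index at which two neighbors differ, and fix which other records are sampled. We first compare the case in which $i$ is not sampled with the case in which it is. Let $\pi(w)$ be the law of $\hat w$ in the first case, and let $\pi'(w,v)$ be its law in the second, where $v$ is the weight of record $i$. Put $s=x_i^TA(w)^{-1}x_i$, so that $\ell_i(w,v)=vs/(1+vs)$.

\emph{The weights.} If $(w,v)$ is blocked, then so is $w$, since removing record $i$ only raises the other scores. If $0<v<1$, the vector $(w,2v)$ also shows that $\xi_{i,2v}<2vs$. This last event is independent of whether $w$ is blocked. As the total score is monotone, Lemma~\ref{lm:law} gives
\[\pi'(w,v)\le\pi(w)\quad\text{for }v\in\{0,1\},\qquad\pi'(w,v)\le\pi(w)\min(1,2Lvs)\quad\text{otherwise}.\]
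Call $(w,v)$ \emph{light} if $\ell_i(w,v)\le h/L$. By feasibility, the outcome is light unless a threshold of record $i$ at a positive level exceeds $h/L$. This has probability at most $(b+1)e^{-h}$. A light pair has $2Lvs\le4h$. Summing over the dyadic levels, we obtain for every $w$
\begin{equation}\label{eq:dom}
\sum_{v:\,(w,v)\text{ light}}\pi'(w,v)\le\big(2+(\log_2(4h)+1)+2\big)\,\pi(w)=\Gamma\pi(w).
\end{equation}

\emph{The Gaussian draws.} Fix a light pair, and let $\ell=\ell_i(w,v)\le1/(4\sqrt{mh})$. After whitening by $A(w,v)$, the matrix $A(w)$ has one eigenvalue equal to $1-\ell$, and all others equal to $1$. Under $A(w,v)$, the log-likelihood ratio of the $m$ draws is therefore distributed as
\[\frac m2\log(1-\ell)+\frac{\ell\,\chi_m^2}{2(1-\ell)}.\]
By Lemma~\ref{lm:conc}(c) and $m\ge h$, except with probability $e^{-h}$ this is at most $(m\ell^2/2+2\ell\sqrt{mh})/(1-\ell)\le1$.

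\emph{Sampling.} Let $\mathcal M_0$ and $\mathcal M_1$ be the output laws given that record $i$ is not sampled and is sampled, respectively. The last bound and \eqref{eq:dom} give, for every event $E$,
\[\mathcal M_1(E)\le e\Gamma\mathcal M_0(E)+(b+2)e^{-h}\le e\Gamma\mathcal M_0(E)+\delta.\]
As in the parity learner of \cite{KLNRS}, this one-sided bound suffices. The law $\mathcal M_0$ is common to the two neighbors. On both of them, the probability of $E$ lies between $(1-q)\mathcal M_0(E)$ and $(1-q+qe\Gamma)\mathcal M_0(E)+\delta$. Finally, $qe\Gamma/(1-q)\le\varepsilon$, because $q\le1/21$.
\end{proof}

\subsection{Error Bounds}

\begin{lemma}\label{lm:peelutil}
If $\Sigma\preceq I$, then with probability at least $1-\beta$, $\mathrm{CoarseCov}$ returns a $(k,17/q,17\omega/q)$-estimate with $k\le2D(\omega)/\gamma=O\big(D(\omega)\sqrt{d+h}\,h^{3/2}\log(h)/\varepsilon\big)$.
\end{lemma}
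\begin{proof}
We first construct weights for the whole dataset, as in \cite{CLMMPS}. Start from $u=(1,\dots,1)$, and halve $u_i$ whenever $\ell_i(u)>\gamma$. Since $\ell_i(u)\le u_i/\omega$, no weight falls below $2^{-b}$. Once $u_i$ has been halved, $\ell_i(u)$ stays above $\gamma/2$. The scores sum to at most $\tr(\Sigma(\Sigma+\omega I)^{-1})\le D(\omega)$. So the final vector $u$ has all scores at most $\gamma$, and $S=\{i:u_i<1\}$ has size at most $2D(\omega)/\gamma$.

Let $w_i=u_i$ if record $i$ is sampled and $\xi_{i,u_i}\ge1/L$, and let $w_i=0$ otherwise. Each record is kept independently with probability $q/e$. Apply Lemma~\ref{lm:conc}(d) after whitening by $A(u)$ and splitting $\omega I$ into small deterministic summands. Except with probability $de^{-L/4}\le\beta/2$, it gives $A(w)\succeq\frac q{2e}A(u)$. Then $\ell_i(w)\le2e\gamma/q=1/L$ for all $i$, so $w$ is feasible. By Lemma~\ref{lm:law},
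\[\frac q{2e}\Sigma_{-S}\preceq A(w)\preceq A(\hat w)\preceq\Sigma+\omega I.\]
By Lemma~\ref{lm:conc}(e), the matrix $\frac1m\sum_jz_jz_j^T$ lies between $\frac12A(\hat w)$ and $\frac32A(\hat w)$, except with probability $e^{-h}\le\beta/2$. The lemma follows, since $6e<17$.
\end{proof}

\begin{theorem}\label{th:approx}
Given $\mu\in(0,1)$, there is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. For any $\X$ with $\mu<\lambda_1\le1$, with probability at least $1-\beta$ it returns a $(k,1+\alpha,30\mu)$-estimate with
\[k=k_{\varepsilon^2}(\mu)\cdot\alpha^{-5}\,\mathrm{polylog}\left(\frac{d\log(2/\mu)}{\alpha\varepsilon\delta\beta}\right).\]
Its running time is polynomial in $n$, $d$ and $\log(1/(\mu\alpha\varepsilon\delta\beta))$.
\end{theorem}
\begin{proof}
Run $\mathrm{CoarseCov}$ with $\omega=d\mu$ and parameters $\varepsilon/2$, $\delta/2$, $\beta/2$, and call its output $\tS_0$. We have $D(d\mu)\le r(\mu)+1\le2r(\mu)$. By Lemma~\ref{lm:peelutil} and Fact~\ref{fa:k}, the number of records deleted so far is within the claimed bound, and $\tS_0\preceq(17/q)(\Sigma+d\mu I)$.

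Next, run $T=\lceil\log_3(17d/(q\theta))\rceil$ rounds of $\mathrm{Refine}$, all at scale $\mu$. Give them a total budget of $\rho=\varepsilon^2/(C\log(2/\delta))$ and a total failure probability of $\beta/2$. Privacy follows from Lemmas~\ref{lm:dp} and~\ref{lm:peelpriv} by composition. By Lemma~\ref{lm:refine} and Fact~\ref{fa:k}, these rounds delete at most $2T^2F(\varepsilon^2/\rho)\,k_{\varepsilon^2}(\mu)$ further records. Since $4\theta(1+\theta)^4\le1/3$, induction on \eqref{eq:step} gives
\[\tS_t\preceq(1+15\theta)\Sigma+20\mu I+3^{-t}\tS_0.\]
At $t=T$, the last term is at most $\theta(\Sigma+\mu I)$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AKTVZ} D. Alabi, P. Kothari, P. Tankala, P. Venkat, and F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. In \emph{STOC}, 2023.
\bibitem{ADK} K. Amin, T. Dick, A. Kulesza, A. Mu\~noz Medina, and S. Vassilvitskii. Differentially private covariance estimation. In \emph{NeurIPS}, 2019.
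\bibitem{BDKU} S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: practical private mean and covariance estimation. In \emph{NeurIPS}, 2020.
\bibitem{BBDS} J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. In \emph{FOCS}, 2012.
\bibitem{BHS} G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In \emph{COLT}, 2023.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CXZ} T. T. Cai, D. Xia, and M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.
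\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.
\bibitem{CSS} H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
\bibitem{CLMMPS} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{DavS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DLY} W. Dong, Y. Liang, and K. Yi. Differentially private covariance revisited. In \emph{NeurIPS}, 2022. arXiv:2205.14324.
\bibitem{DN1} T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
\bibitem{DN2} T. d'Orsi and G. Novikov. On purely private covariance estimation. arXiv:2510.26717, 2025.
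\bibitem{DS} J. D\"ungler and A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
\bibitem{DTTZ} C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. In \emph{STOC}, 2014.
\bibitem{FDY} J. Fang, W. Dong, and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In \emph{CCS}, 2022.
\bibitem{HLY} Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In \emph{NeurIPS}, 2021.
\bibitem{KLSU} G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem{KMMST} H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur. On differentially private linear algebra. arXiv:2411.03087, 2024.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
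\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1), 2017.
\bibitem{KMV} P. Kothari, P. Manurangsi, and A. Velingker. Private robust estimation by stabilizing convex relaxations. In \emph{COLT}, 2022.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28(5), 2000.
\bibitem{MS} B. Mahpud and O. Sheffet. A private approximation of the 2nd-moment matrix of any subsamplable input. In \emph{NeurIPS}, 2025. arXiv:2505.14251.
\bibitem{MoS} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18, 2001.
\bibitem{Settling} Settling pure differentially private covariance estimation. arXiv:2612.11336, 2026.
\bibitem{SS} V. Singhal and T. Steinke. Privately learning subspaces. In \emph{NeurIPS}, 2021.
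\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Tsf} E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\end{document}
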